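\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xd}{x^\dagger}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Hybrid extragradient methods without weak continuity:\\
convergence for one pseudomonotone equilibrium problem\\ and failure for two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the parallel hybrid extragradient methods of Hieu, Muu and Anh need weak continuity of the bifunctions. The answer depends on the number of problems. For one pseudomonotone equilibrium problem on an arbitrary closed convex subset of a Hilbert space, continuity in norm suffices: the unmodified methods converge strongly to the nearest solution, although the demiclosedness principle may fail. For two Lipschitz pseudomonotone variational inequalities, or for one together with the orthogonal projection onto a hyperplane, the iterates can stay away from the common solution forever. In particular, a published corollary on systems of $N$ variational inequalities is true exactly when $N=1$. The positive result extends to families under two further conditions, neither of which can be omitted.

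\medskip\noindent
\textbf{Keywords:} Equilibrium problem $\cdot$ Pseudomonotone bifunction $\cdot$ Weak continuity $\cdot$ Demiclosedness $\cdot$ Hybrid method $\cdot$ Parallel computation
\end{abstract}

\section{Introduction}
Let $H$ be a real Hilbert space, let $C\subset H$ be nonempty, closed and convex, and let $f:C\times C\to\R$ vanish on the diagonal. We consider the equilibrium problem \cite{BO}
\begin{equation}\label{EP}
\text{find } x^*\in C \text{ with } f(x^*,y)\ge 0 \text{ for every } y\in C,
\end{equation}
and write $EP(f)$ for its solution set. For $f(x,y)=\ip{A(x)}{y-x}$ this is the variational inequality of an operator $A:C\to H$.

Hybrid methods obtain strong convergence by projecting the starting point onto the part of $C$ cut out by two halfspaces. They go back to Haugazeau \cite{Hau}; see also \cite{BC01,NT03}. Nadezhkina and Takahashi \cite{NT06} combined this step with the extragradient method for monotone variational inequalities, and Anh \cite{Anh} did so for pseudomonotone equilibrium problems. Using the farthest-element rule of Anh and Chung \cite{AC}, Hieu, Muu and Anh \cite{HMA} obtained three parallel methods for $N$ pseudomonotone bifunctions and $M$ nonexpansive mappings. For operators $A_1,\dots,A_N$ their basic scheme reads
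\begin{equation}\label{scheme}
\left\{
\begin{array}{l}
y_n^i=P_C(x_n-\rho A_i(x_n)),\quad z_n^i=P_C(x_n-\rho A_i(y_n^i)),\quad i=1,\dots,N,\\[2pt]
\bar z_n \text{ is a point farthest from } x_n \text{ among } z_n^1,\dots,z_n^N,\\[2pt]
C_n=\{v\in C:\|\bar z_n-v\|\le\|x_n-v\|\},\\[2pt]
Q_n=\{v\in C:\ip{x_0-x_n}{v-x_n}\le 0\},\\[2pt]
x_{n+1}=P_{C_n\cap Q_n}x_0 .
\end{array}\right.
\end{equation}

The three convergence theorems of \cite{HMA} assume that the bifunctions are weakly continuous. Corollary 2 of that paper asserts that (\ref{scheme}) converges strongly to the common solution nearest to $x_0$ whenever the $A_i$ are pseudomonotone and $L$-Lipschitz, a common solution exists, and $0<\rho<1/L$. Its proof takes weak continuity to be automatic. In infinite dimensions this is not so, even for the identity operator, whose bifunction $\ip{x}{y}-\|x\|^2$ is not weakly continuous. This raises a question: \emph{is the corollary true, and do these methods need weak continuity at all?}

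For monotone problems the gap is closed by Minty's lemma. For pseudomonotone problems, later work has used other hypotheses involving the weak topology. Examples are weak upper semicontinuity of $f(\cdot,y)$ \cite{Hieu}, sequential weak continuity of $A$ \cite{Vuong}, and weak lower semicontinuity of $\|A(\cdot)\|$ \cite{RT}. Each of them serves to prove demiclosedness, that is, that weak limits of approximate solutions are solutions. The general convergence principle for Haugazeau's method \cite{BC01} likewise asks for weak cluster points to be solutions. Bauschke, Chen and Wang \cite{BCW} dispensed with demiclosedness by retaining \emph{all} earlier halfspaces, as in the shrinking projection method \cite{TTK}. The sets are then nested and the iterates form a Cauchy sequence, but the subproblems grow without bound. The sets $C_n\cap Q_n$ in (\ref{scheme}) are not nested, so that argument does not apply.

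The aim of this paper is to answer the question for all three methods of \cite{HMA}. For a single equilibrium problem we prove that continuity in norm is enough, with no change in the algorithms and no restriction on $C$. We then construct two Lipschitz pseudomonotone operators on $\ell^2$ for which (\ref{scheme}) misses the unique common solution, although it solves each of the two problems separately from every starting point. A second example shows the same failure for one operator and one linear projection. The theorems of \cite{HMA} that assume weak continuity are not affected.

Section 2 collects the assumptions and two standard lemmas. Section 3 contains the algorithms and the convergence theorem. The counterexamples are given in Section 4.

\section{Preliminaries}
We denote by $B(p,\varepsilon)$ the closed ball with centre $p$ and radius $\varepsilon$, by $P_K$ the metric projection onto a closed convex set $K$, and by $F(S)$ the fixed point set of $S:C\to C$. The set $F(S)$ is closed and convex if $S$ is nonexpansive. We put $t_+=\max\{t,0\}$. The conditions imposed on a bifunction in \cite{HMA} are the following.
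\begin{itemize}
\item[A1.] (Pseudomonotonicity) $f(x,y)\ge0$ implies $f(y,x)\le0$.
\item[A2.] (Lipschitz-type condition) There are $c_1,c_2>0$ such that, for all $x,y,z\in C$,
\[f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2 .\]
\item[A3.] $f$ is continuous for the weak topology of $C\times C$.
\item[A4.] Each function $f(x,\cdot)$ is convex and subdifferentiable on $C$.
\end{itemize}
We replace A3 by the weaker condition
\begin{itemize}
\item[A3$'$.] $f$ is continuous in norm in each variable separately.
\end{itemize}
From now on every bifunction satisfies A1, A2, A3$'$ and A4. In particular, $f(x,\cdot)$ is weakly lower semicontinuous. If $A$ is pseudomonotone and $L$-Lipschitz, then $\ip{A(x)}{y-x}$ satisfies these four conditions with $c_1=c_2=L/2$. The product of a monotone operator and a positive scalar function is pseudomonotone.

For a closed convex set $K\subset C$, let $EP(f,K)$ be the solution set of (\ref{EP}) with $K$ in place of $C$. The next two lemmas are known; see \cite{BS} and \cite{QMH,Anh}, respectively. We include the proofs to show that A3 is not used.

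\begin{lemma}\label{minty}
Let $K\subset C$ be nonempty, closed and convex. Then
\[EP(f,K)=\{x\in K: f(v,x)\le0\ \text{for all } v\in K\}.\]
This set is closed and convex, and it is nonempty if $K$ is bounded.
\end{lemma}
\begin{proof}
The inclusion $\subset$ is A1. Let $x$ belong to the right-hand side, let $v\in K$, and put $v_t=(1-t)x+tv$ for $0<t<1$. Then
$0=f(v_t,v_t)\le(1-t)f(v_t,x)+tf(v_t,v)\le tf(v_t,v)$.
Dividing by $t$ and letting $t\to0$ gives $f(x,v)\ge0$.

Thus $EP(f,K)$ is the intersection of the closed convex sets $K_v=\{x\in K:f(v,x)\le0\}$, $v\in K$. If $x$ is a convex combination of $v_1,\dots,v_k\in K$, then $f(x,v_i)\ge0$ for some $i$ by convexity, and so $x\in K_{v_i}$. For bounded $K$ the sets $K_v$ are weakly compact, and they have a common point by the Knaster--Kuratowski--Mazurkiewicz lemma of Ky Fan \cite{Fan}.
\end{proof}

\begin{lemma}\label{extra}
Let $x\in C$, $\rho>0$, and
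\begin{equation}\label{yz}
y=\argmin_{v\in C}\Big\{\rho f(x,v)+\tfrac12\|v-x\|^2\Big\},\qquad
z=\argmin_{v\in C}\Big\{\rho f(y,v)+\tfrac12\|v-x\|^2\Big\}.
\end{equation}
Then, for every $v\in C$,
\begin{equation}\label{E}
\|z-v\|^2\le\|x-v\|^2+2\rho f(y,v)-(1-2\rho c_1)\|x-y\|^2-(1-2\rho c_2)\|y-z\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
The optimality conditions give $\rho[f(x,z)-f(x,y)]\ge\ip{x-y}{z-y}$ and $\rho[f(y,v)-f(y,z)]\ge\ip{x-z}{v-z}$. Adding them and using A2, we get
\[\rho f(y,v)\ge\ip{x-y}{z-y}+\ip{x-z}{v-z}-\rho c_1\|x-y\|^2-\rho c_2\|y-z\|^2 .\]
Twice the sum of the two inner products equals $\|x-y\|^2+\|y-z\|^2+\|z-v\|^2-\|x-v\|^2$.
\end{proof}

\section{Main results}
Let $f_1,\dots,f_N$ be bifunctions with common constants $c_1,c_2$, and let $S_1,\dots,S_M:C\to C$ be nonexpansive. We assume that the closed convex set
\[F=\bigcap_{i=1}^N EP(f_i)\cap\bigcap_{j=1}^M F(S_j)\]
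is nonempty, and put $\xd=P_Fx_0$. Let $T_i(x)$ be the point $z$ given by (\ref{yz}) for $f=f_i$. The three methods of \cite{HMA} differ in one step only, so we state them together.

\begin{algorithm}[Parallel hybrid extragradient methods \cite{HMA}]\label{alg}\

\noindent\textbf{Initialization.} Choose $x_0\in C$, a stepsize $0<\rho<\min\{\frac1{2c_1},\frac1{2c_2}\}$, and one of the rules (a), (b), (c) below. Set $n=0$.

\noindent\textbf{Step 1.} For $i=1,\dots,N$, compute $y_n^i$ and $z_n^i=T_i(x_n)$ from (\ref{yz}) with $f=f_i$ and $x=x_n$.

\noindent\textbf{Step 2.} Let $\bar z_n$ be one of the points $z_n^i$ at greatest distance from $x_n$.

\noindent\textbf{Step 3.} Form $u_n$ and $C_n$ by the chosen rule.
\begin{itemize}
\item[(a)] \emph{Mann rule}, with $\alpha_n\in(0,1)$ and $\limsup\alpha_n<1$. Among the points $\alpha_nx_n+(1-\alpha_n)S_j\bar z_n$, let $u_n$ be farthest from $x_n$. Put $C_n=\{v\in C:\|u_n-v\|\le\|x_n-v\|\}$.
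\item[(b)] \emph{Halpern rule}, with $\alpha_n\in(0,1)$ and $\alpha_n\to0$. Among the points $\alpha_nx_0+(1-\alpha_n)S_j\bar z_n$, let $u_n$ be farthest from $x_n$. Put
\[C_n=\{v\in C:\|u_n-v\|^2\le\alpha_n\|x_0-v\|^2+(1-\alpha_n)\|x_n-v\|^2\}.\]
\item[(c)] \emph{Averaging rule}, with positive weights satisfying $\sum_{j=0}^M\alpha_{n,j}=1$ and $\liminf_n\alpha_{n,0}\alpha_{n,j}>0$ for $j\ge1$. Put $u_n=\alpha_{n,0}x_n+\sum_{j=1}^M\alpha_{n,j}S_j\bar z_n$ and define $C_n$ as in (a).
\end{itemize}

\noindent\textbf{Step 4.} Put $Q_n=\{v\in C:\ip{x_0-x_n}{v-x_n}\le0\}$ and $x_{n+1}=P_{C_n\cap Q_n}x_0$. Increase $n$ by one and return to Step 1.
\end{algorithm}

Ties are broken arbitrarily, and we omit stopping tests. If there is no fixed point constraint, we take $M=1$ and $S_1=I$. In that case we also allow $\alpha_n=0$ in (a), which covers scheme (\ref{scheme}).

After a translation we may assume that $x_0=0$, and we do so in all lemmas and proofs. Put $h_n(v)=\ip{x_n}{v-x_n}$. Then $Q_n=\{v\in C:h_n(v)\ge0\}$, and
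\begin{equation}\label{h}
\|v-x_n\|^2=\|v\|^2-\|x_n\|^2-2h_n(v),\qquad C_n\cap Q_n\subset Q_{n+1}.
\end{equation}
The inclusion is the variational characterization of the projection $x_{n+1}$.

Define $q_n$ by $u_n=\alpha_nx_n+(1-\alpha_n)q_n$ under rules (a) and (c), where $\alpha_n:=\alpha_{n,0}$ in (c), and by $u_n=\alpha_nx_0+(1-\alpha_n)q_n$ under rule (b). In all cases $\limsup\alpha_n<1$ and $q_n$ is a convex combination of the points $S_j\bar z_n$. Let $w_n=x_n-q_n$. Expanding the squares gives
\begin{equation}\label{cut}
C_n=\{v\in C:\ip{w_n}{x_n-v}\ge d_n\},\qquad
2d_n=\begin{cases}(1-\alpha_n)\|w_n\|^2&\text{for (a), (c)},\\ \|w_n\|^2-\alpha_n\|q_n\|^2&\text{for (b)}.\end{cases}
\end{equation}
Since $d_n\le\frac12\|w_n\|^2$, every $v\in C$ with $\|q_n-v\|\le\|x_n-v\|$ lies in $C_n$. By (\ref{E}), for $v\in\bigcap_jF(S_j)$ we therefore have
\begin{equation}\label{inside}
f_i(y_n^i,v)\le0\ \text{ for all } i\quad\Longrightarrow\quad\|q_n-v\|\le\|\bar z_n-v\|\le\|x_n-v\|\ \text{ and }\ v\in C_n .
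\end{equation}

The convergence proof rests on three lemmas. Parts (i) and (ii) of the first are essentially contained in \cite{HMA}.

\begin{lemma}\label{basic}
Algorithm \ref{alg} is well defined, and the following hold.
\begin{itemize}
\item[(i)] $F\subset C_n\cap Q_n$ for all $n$, and $\|x_n\|$ is nondecreasing with a limit $r\le\|\xd\|$.
\item[(ii)] $\|y_n^i-x_n\|\to0$, $\|z_n^i-x_n\|\to0$ and $\|S_jx_n-x_n\|\to0$ for all $i,j$.
\item[(iii)] $h_n(\xd)>0$ whenever $x_n\ne0$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) By A1 and (\ref{inside}), $F\subset C_n$. Since $Q_0=C$, the inclusion in (\ref{h}) gives $F\subset Q_n$ by induction. Hence $x_{n+1}$ exists and $\|x_{n+1}\|\le\|\xd\|$. As $x_{n+1}\in Q_n$,
\begin{equation}\label{step}
\|x_{n+1}-x_n\|^2\le\|x_{n+1}\|^2-\|x_n\|^2 .
\end{equation}

(ii) By (\ref{step}), $x_{n+1}-x_n\to0$. By (\ref{inside}) with $v=\xd$, the sequences $\bar z_n$, $q_n$, $w_n$ are bounded. Since $x_{n+1}\in C_n$, we have $d_n\le\|w_n\|\|x_{n+1}-x_n\|\to0$, and (\ref{cut}) gives $w_n\to0$. Consequently
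\[\Delta_n:=\|x_n-\xd\|^2-\|q_n-\xd\|^2\to0,\qquad 0\le\|x_n-\xd\|^2-\|\bar z_n-\xd\|^2\le\Delta_n .\]
Inequality (\ref{E}) for the selected index and $v=\xd$ yields $\bar z_n-x_n\to0$. By Step 2, $z_n^i-x_n\to0$ for every $i$, and (\ref{E}) then yields $y_n^i-x_n\to0$.

Under rules (a) and (b) we have $u_n-x_n\to0$. As $u_n$ is the farthest candidate, $S_j\bar z_n-x_n\to0$ for every $j$. Under rule (c), $q_n=\sum_j\lambda_{n,j}S_j\bar z_n$ with weights bounded away from zero, and the same conclusion follows from
\[\sum_j\lambda_{n,j}\|S_j\bar z_n-q_n\|^2=\sum_j\lambda_{n,j}\|S_j\bar z_n-\xd\|^2-\|q_n-\xd\|^2\le\Delta_n .\]
Nonexpansiveness now gives $S_jx_n-x_n\to0$.

(iii) We first check that, for each $n$, the point $(1-t)\xd$ lies in $C_n$ for all small $t>0$. It lies in $C$ because $0\in C$. If $w_n=0$, then $C_n=C$. If $q_n=0$, then $C_n$ contains both $0$ and $\xd$. In the remaining case one of the inequalities
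\[\ip{w_n}{x_n-\xd}\ge\tfrac12\|w_n\|^2\ge d_n\]
is strict, which suffices. Indeed, the second is strict if $\alpha_n>0$. If $\alpha_n=0$, then $q_n=\bar z_n\ne x_n$, and the first is strict by (\ref{E}).

By (\ref{h}) and induction, $Q_n$ also contains $(1-t)\xd$ for all small $t>0$. Thus $(1-t)\ip{x_n}{\xd}\ge\|x_n\|^2$, which proves (iii).
\end{proof}

The next lemma takes the place of demiclosedness. It produces a \emph{strong} cluster point.

\begin{lemma}\label{compact}
Let $D\subset C$ be nonempty, closed and convex with $\dist(x_n,D)\to0$. Suppose that for every $R>r$ there are $p\in D\cap B(0,R)$ and $\varepsilon>0$ such that
\begin{equation}\label{ballin}
D\cap B(p,\varepsilon)\subset C_n\quad\text{for all large } n.
\end{equation}
Then $\{x_n\}$ has a subsequence that converges in norm.
\end{lemma}
\begin{proof}
If $r=0$ there is nothing to prove. Otherwise we consider only indices $n$ so large that $x_n\neq0$. The point $x_{n+1}$ minimizes $\frac12\|v\|^2$ over $C_n$ subject to $h_n(v)\ge0$, and $\xd$ is a Slater point by Lemma \ref{basic}(iii). Hence there is a multiplier $\mu_n\ge0$ such that $\mu_nh_n(x_{n+1})=0$ and $\ip{x_{n+1}-\mu_nx_n}{v-x_{n+1}}\ge0$ for all $v\in C_n$. It follows that
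\begin{equation}\label{rec}
h_{n+1}(v)\ge\mu_nh_n(v)\qquad\text{for all } v\in C_n .
\end{equation}
Put $\Lambda_{m,n}=\mu_m\mu_{m+1}\cdots\mu_{n-1}$ for $n\ge m$, with $\Lambda_{m,m}=1$.

\emph{Case 1: $\liminf_n\Lambda_{m,n}=0$ for every $m$.} There is one subsequence $\{n_k\}$ such that $\Lambda_{m,n_k}\to0$ for every $m$. If infinitely many $\mu_n$ vanish, the whole sequence will do. Otherwise, choose $m_0$ beyond the last vanishing multiplier and take $\Lambda_{m_0,n_k}\to0$; changing $m_0$ to $m$ only multiplies these numbers by a constant.

Let $R>r$, let $p$ be as in (\ref{ballin}), and choose $m$ with $p\in C_n$ for $n\ge m$. By (\ref{rec}), $h_{n_k}(p)\ge\Lambda_{m,n_k}h_m(p)\to0$. From (\ref{h}) we obtain
\[\limsup_{k\to\infty}\|x_{n_k}-p\|^2\le R^2-r^2 .\]
Hence $\limsup_{k,l\to\infty}\|x_{n_k}-x_{n_l}\|\le2\sqrt{R^2-r^2}$. Letting $R\downarrow r$ shows that $\{x_{n_k}\}$ is a Cauchy sequence.

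\emph{Case 2: $\liminf_n\Lambda_{m,n}>0$ for some $m$.} Then $\mu_n>0$ for $n\ge m$, and the assumption persists when $m$ is increased. Fix one pair $p,\varepsilon$, and take $m$ so large that (\ref{ballin}) holds for $n\ge m$. The numbers $\Lambda_{m,n}$ are bounded away from zero. They are also bounded above, since
\[\Lambda_{m,n}h_m(\xd)\le h_n(\xd)\le\|\xd\|^2\quad\text{and}\quad h_m(\xd)>0 .\]
By (\ref{rec}), the affine functions $g_n=h_n/\Lambda_{m,n}$, $n\ge m$, form a nondecreasing sequence at each point of $D\cap B(p,\varepsilon)$. In particular the bounded sequence $g_n(p)$ converges.

Let $v_k=P_Dx_k$. These points are bounded, so there is $t\in(0,1)$ such that $(1-t)p+tv_k\in D\cap B(p,\varepsilon)$ for all $k$. Evaluating $g_n-g_k$ at this point gives, for $n\ge k\ge m$,
\[g_n(v_k)\ge g_k(v_k)-\frac{1-t}{t}\big(g_n(p)-g_k(p)\big).\]
As $k\to\infty$, the right-hand side tends to zero uniformly in $n\ge k$, because $g_k(v_k)=\ip{x_k}{v_k-x_k}/\Lambda_{m,k}\to0$. Multiplying by the bounded factor $\Lambda_{m,n}$ and using $v_k-x_k\to0$, we find numbers $\eta_k\to0$ with $h_n(x_k)\ge-\eta_k$ for all $n\ge k$. By (\ref{h}),
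\[\|x_k-x_n\|^2=\|x_k\|^2-\|x_n\|^2-2h_n(x_k)\le2\eta_k\qquad(n\ge k).\]
In this case the whole sequence is Cauchy.
\end{proof}

Pseudomonotonicity supplies the relative balls required in (\ref{ballin}). Their centres solve the equilibrium problem restricted to $D\cap B(0,R)$.

\begin{lemma}\label{ball}
Let $f$ be a bifunction and let $D\subset C$ be nonempty, closed and convex. Let $\{y_n\}\subset C$ satisfy $\dist(y_n,D)\to0$ and $\|y_n\|\to r<R$. If $EP(f,D)\cap B(0,R)=\emptyset$, then there are $p\in D\cap B(0,R)$, $\varepsilon>0$ and $m$ such that
\[f(y_n,v)\le0\qquad\text{for all } n\ge m \text{ and all } v\in D\cap B(p,\varepsilon).\]
\end{lemma}
\begin{proof}
The set $K=D\cap B(0,R)$ contains $P_Dy_n$ for large $n$. By Lemma \ref{minty} there is $p\in EP(f,K)$. Since $p\notin EP(f,D)$, there is $b\in D$ with $f(p,b)<0$, and necessarily $\|b\|>R$. For $v\in K$ put $\theta=(R-\|v\|)/\|b\|\in[0,1)$. Then $(1-\theta)v+\theta b\in K$, and so
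$0\le(1-\theta)f(p,v)+\theta f(p,b)\le f(p,v)+\theta f(p,b)$.
With $\lambda=-f(p,b)/\|b\|>0$ this means
\begin{equation}\label{growth}
f(p,v)\ge\lambda(R-\|v\|)\qquad\text{for all } v\in K .
\end{equation}

Suppose that the assertion fails for this $p$. Then there are $n_k\to\infty$ and $v_k\in D$ with $v_k\to p$ and $f(y_{n_k},v_k)>0$. By A1, $f(v_k,y_{n_k})\le0$. We may assume that $y_{n_k}\rightharpoonup y$; then $y\in D$ and $\|y\|\le r$. Fix $t\in(0,1)$ and put $s_k=(1-t)v_k+ty_{n_k}$. By convexity $f(v_k,s_k)\le0$, so A2 gives
\[f(p,s_k)\le f(p,v_k)+c_1\|p-v_k\|^2+c_2t^2\|y_{n_k}-v_k\|^2 .\]
Here $f(p,v_k)\to0$ by A3$'$, and $s_k$ converges weakly to $(1-t)p+ty$, a point of $D$ of norm at most $R-t(R-r)$. Weak lower semicontinuity of $f(p,\cdot)$ and (\ref{growth}) yield
\[\lambda t(R-r)\le f(p,(1-t)p+ty)\le4c_2R^2t^2 .\]
This is false for small $t$.
\end{proof}

We now single out $f_1$ and denote the solution set of the remaining problems by
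\[D=\bigcap_{i=2}^N EP(f_i)\cap\bigcap_{j=1}^M F(S_j).\]
Consider the following conditions.
\begin{itemize}
\item[B1.] If $\{v_n\}\subset C$ is bounded, $v_n-T_i(v_n)\to0$ for $2\le i\le N$, and $v_n-S_jv_n\to0$ for $1\le j\le M$, then $\dist(v_n,D)\to0$.
\item[B2.] $EP(f_1,D)\subset EP(f_1)$.
\end{itemize}
Both hold trivially when $f_1$ is the only problem, since then $D=C$.

\begin{theorem}\label{main}
Let $f_1,\dots,f_N$ satisfy A1, A2, A3$'$ and A4, let $S_1,\dots,S_M$ be nonexpansive, and let $F\ne\emptyset$. If B1 and B2 hold, then under each of the rules (a), (b), (c) the sequence $\{x_n\}$ of Algorithm \ref{alg} converges strongly to $\xd=P_Fx_0$.
\end{theorem}
\begin{proof}
Since $\xd\in Q_n$, (\ref{h}) gives $\|\xd-x_n\|^2\le\|\xd\|^2-\|x_n\|^2$. It is therefore enough to prove that $r=\|\xd\|$. Suppose that $r<\|\xd\|$.

By Lemma \ref{basic}(ii) and B1, we have $\dist(x_n,D)\to0$, $\dist(y_n^1,D)\to0$ and $\|y_n^1\|\to r$. Let $r<R<\|\xd\|$. By B2 the set $EP(f_1,D)$ is contained in $F$, so it does not meet $B(0,R)$. Lemma \ref{ball} provides $p\in D\cap B(0,R)$, $\varepsilon>0$ and $m$ such that $f_1(y_n^1,v)\le0$ for $n\ge m$ and $v\in D\cap B(p,\varepsilon)$. Such a point $v$ is fixed by every $S_j$, and $f_i(y_n^i,v)\le0$ for $i\ge2$ by A1. Hence $v\in C_n$ by (\ref{inside}). This verifies the hypothesis of Lemma \ref{compact} for $R<\|\xd\|$, and thus for all $R>r$.

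Consequently some subsequence $x_{n_k}$ converges in norm to a point $\bar x$. We have $\bar x\in D$, $\|\bar x\|=r$ and $y^1_{n_k}\to\bar x$. For each $v\in C$, (\ref{E}) gives
\[2\rho f_1(y_n^1,v)\ge\|z_n^1-v\|^2-\|x_n-v\|^2\to0,\]
so $f_1(\bar x,v)\ge0$ by A3$'$. Thus $\bar x\in F$ and $\|\bar x\|<\|\xd\|$, contrary to the definition of $\xd$.
\end{proof}

\begin{corollary}\label{one}
Let $f$ satisfy A1, A2, A3$'$ and A4, and let $EP(f)\neq\emptyset$. For $N=M=1$, $f_1=f$ and $S_1=I$, each version of Algorithm \ref{alg} converges strongly to $P_{EP(f)}x_0$.
\end{corollary}

\begin{corollary}\label{VI}
Let $A_1:C\to H$ be pseudomonotone and $L$-Lipschitz, and suppose that its variational inequality is solvable. For $N=1$, $x_0\in C$ and $0<\rho<1/L$, scheme (\ref{scheme}) converges strongly to the solution nearest to $x_0$.
\end{corollary}
\begin{proof}
Apply Corollary \ref{one} to $f(x,y)=\ip{A_1(x)}{y-x}$ with rule (a) and $\alpha_n=0$.
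\end{proof}

\begin{remark}
Theorem \ref{main} also covers problems with many constraints. For $N=1$, condition B1 holds if $M=1$ and $S_1$ is a metric projection. By Hoffman's error bound \cite{Hof} it also holds if $C=H$ and the $S_j$ are projections onto halfspaces. Condition B2 holds if $f_1(x,y)=\ip{\nabla\varphi(x)}{y-x}$ with $\varphi$ pseudoconvex. Indeed, a point of $EP(f_1,D)$ minimizes $\varphi$ over $D$, and $D$ contains a minimizer of $\varphi$ over $C$.
\end{remark}

\section{Two counterexamples}
In this section $C=H$, $x_0=0$, and each bifunction has the form $\ip{A(x)}{y-x}$. Its solutions are the zeros of $A$. For $1$-Lipschitz operators the admissible stepsizes are $0<\rho<1$.

\begin{theorem}\label{two}
There are pseudomonotone $1$-Lipschitz operators $A_1,A_2$ on $\ell^2$ with exactly one common zero $\xd$ and with the following properties. For $M=1$ and $S_1=I$, condition B2 holds. For every $\rho\in(0,1)$, each rule and all admissible weights, the iterates of Algorithm \ref{alg} satisfy
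\begin{equation}\label{fail}
\|x_n\|\le1.1\quad\text{for all } n,\qquad\text{whereas}\quad\|\xd\|=3\sqrt2 .
\end{equation}
In particular this holds for scheme (\ref{scheme}), and $\xd$ is not even a weak cluster point of $\{x_n\}$.
\end{theorem}

\begin{theorem}\label{proj}
Let $N=M=1$. Fix $\rho\in(0,1)$, one of the three rules, and admissible weights. There are a pseudomonotone $1$-Lipschitz operator $A$ on $\ell^2$ and an orthogonal projection $S$ onto a closed linear hyperplane such that $F=\{\xd\}$, condition B1 holds, and the iterates of Algorithm \ref{alg} satisfy (\ref{fail}).
\end{theorem}

In both examples the iterates first move along a segment up to the unit sphere. They then follow a noncompact curve on that sphere, with steps whose squares have a small sum. Slow motion along a noncompact curve is also the idea behind the examples of Genel and Lindenstrauss \cite{GL} and Hundal \cite{Hun}, in which the iterates converge to a solution weakly but not strongly.

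We begin with the common ingredients. Let $E=L^2([\frac12,1];\mathbb C)$, regarded as a real Hilbert space, and let $X=\R\times E$. Both $X$ and $X\times\R$ are isometric to $\ell^2$. Define $J:X\to X$ by $J(s,\phi)=(0,\ \omega\mapsto \mathrm{i}\,\omega\phi(\omega))$. This operator is skew-adjoint, $\|J\|\le1$, and $\ker J=\R e_0$ with $e_0=(1,0)$. Fix a unit vector $e_1\perp e_0$ and put
\[a=\frac{e_0+e_1}{\sqrt2},\qquad\xi(\tau)=\exp(-\tau J)a\quad(\tau\ge0),\qquad\xd=3\sqrt2\,e_0 .\]
Then $\ip{a}{\xd}=3$, $\|\xi(\tau)\|=1$ and $\|J\xi(\tau)\|=\|Ja\|\ge1/(2\sqrt2)$. On the tube $U=\bigcup_{\tau\ge0}B(\xi(\tau),0.1)\subset X$ we therefore have
\begin{equation}\label{tube}
0.9\le\|x\|\le1.1,\qquad\|Jx\|\ge\tfrac14 .
\end{equation}
By the Riemann--Lebesgue lemma, $\exp(-\tau J)e_1\rightharpoonup0$ as $\tau\to\infty$. Hence $\xi(\tau)\rightharpoonup e_0/\sqrt2$, and $\liminf_{\tau\to\infty}\|x-\xi(\tau)\|^2\ge\frac12$ for every $x\in X$. It follows that the $1$-Lipschitz function
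\[G(x)=\min\Big\{1,\ \inf_{\tau\ge0}\big[e^{-\tau}+(\|x-\xi(\tau)\|-0.1)_+\big]\Big\}\]
is strictly positive on $X$. Moreover,
\begin{equation}\label{G}
G(x)\le e^{-\tau}\qquad\text{if } \|x-\xi(\tau)\|\le0.1 .
\end{equation}

Let $\delta>0$ be a sufficiently small absolute constant. All constants implied by $O(\cdot)$ below are absolute. Put
\[\psi(x)=\big(\delta-\dist(x,[0,a])\big)_+,\qquad\chi(x)=\frac{2}{\max\{2,\|x\|\}} .\]
If $\|x\|\ge1$ and $\|x-sa\|<\delta$ with $0\le s\le1$, then $s>1-\delta$. Thus
\begin{equation}\label{psi}
\psi(x)=0\qquad\text{if } \|x\|\ge1 \text{ and } \|x-a\|\ge2\delta .
\end{equation}
The function $\chi$ is positive, bounded and Lipschitz, and $\chi(x)x=P_{B(0,2)}x$. So the product of $\chi$ and a continuous affine map is bounded and Lipschitz.

\begin{lemma}\label{trap}
Let $H$ contain $X$ as a closed subspace. Suppose that $F=\{\xd\}$ and that the vectors $x_n,w_n$ generated by Algorithm \ref{alg} lie in $X$. Suppose also that $\|x_k-a\|<2\delta$ for some $k$, and that for all $n\ge k$:
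\begin{itemize}
\item[(i)] $\|w_n\|\le\delta$;
\item[(ii)] if $x_n\in U$ and $\|x_n-a\|\ge2\delta$, then $w_n=\beta_n(Jx_n+b_n)$ with $0<\beta_n\le\delta G(x_n)$ and $\|b_n\|\le\delta G(x_n)$.
\end{itemize}
Then $\|x_n\|\le1.1$ for all $n$.
\end{lemma}
\begin{proof}
The norms $\|x_n\|$ are nondecreasing. So we are done if $\|x_n-a\|<2\delta$ for infinitely many $n$. Otherwise let $m\ge k$ be the last index with this property.

We first estimate $x_{m+1}$. We have $h_m(\xd)=2+O(\delta)\ge1$. The point $v=(1-2\delta)(x_m-w_m)+2\delta\xd$ lies in $C_m$, since $x_m-w_m$ and $\xd$ do. It lies in $Q_m$, since $h_m(v)\ge-\|x_m\|\delta+2\delta\ge0$. Hence $\|x_{m+1}\|\le\|v\|\le\|x_m\|+O(\delta)$, and (\ref{step}) gives
\begin{equation}\label{start}
\|x_{m+1}-a\|=O(\sqrt\delta).
\end{equation}

Next let $n>m$ and $x_n\in U$, and put $\nu=\delta G(x_n)$. We claim that there is $t_n\in[0,\nu]$ with
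\begin{equation}\label{onestep}
\|x_{n+1}-\exp(-t_nJ)x_n\|\le c\,\nu t_n ,
\end{equation}
where $c$ is an absolute constant. If $d_n\le0$, then $x_{n+1}=x_n$ and we take $t_n=0$. Let $d_n>0$ and put
\[\zeta=Jx_n+b_n,\qquad\kappa=\frac{\ip{\zeta}{x_n}}{\|x_n\|^2}=\frac{\ip{b_n}{x_n}}{\|x_n\|^2},\qquad\zeta_\perp=\zeta-\kappa x_n,\qquad t_n=\frac{d_n}{\beta_n\|\zeta_\perp\|^2}.\]
By (\ref{tube}), $\kappa=O(\nu)$ and $\|\zeta_\perp\|^2\ge\frac12\|\zeta\|^2>0$. Since $d_n\le\frac12\beta_n^2\|\zeta\|^2$, we get $0<t_n\le\beta_n\le\nu$. The point
\[x_n-t_n\zeta_\perp=(1+t_n\kappa)x_n+\frac{t_n}{\beta_n}(-w_n)\]
lies on the boundaries of both halfspaces $Q_n$ and $C_n$, and it is a nonnegative combination of their inner normals $x_n$ and $-w_n$. It is therefore the least-norm point $x_{n+1}$ of their intersection. Thus $x_{n+1}=x_n-t_nJx_n+O(\nu t_n)$. As $\exp(-t_nJ)x_n=x_n-t_nJx_n+O(t_n^2)$, claim (\ref{onestep}) follows.

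Set $\tau_{m+1}=0$ and $\tau_{n+1}=\tau_n+t_n$. We show by induction on $n>m$ that
\begin{equation}\label{track}
\|x_n-\xi(\tau_n)\|\le\|x_{m+1}-a\|+c\,\delta\sum_{m<l<n}t_le^{-\tau_l}\le0.1 .
\end{equation}
Since $t_l\le1$, we have $t_le^{-\tau_l}\le e\int_{\tau_l}^{\tau_{l+1}}e^{-\tau}d\tau$. The sum is therefore at most $e$, and the second inequality follows from (\ref{start}) for small $\delta$. The first inequality is trivial for $n=m+1$. If (\ref{track}) holds for $n$, then $x_n\in U$, and $G(x_n)\le e^{-\tau_n}$ by (\ref{G}). The first inequality for $n+1$ now follows from (\ref{onestep}), because $\exp(-t_nJ)$ is an isometry taking $\xi(\tau_n)$ to $\xi(\tau_{n+1})$. Hence $x_n\in U$ for all $n>m$, which proves the lemma.
\end{proof}

For the initial iterations we use an immediate consequence of (\ref{cut}):
\begin{equation}\label{ray}
x_n\in[0,a],\quad w_n=-\beta a,\quad\beta>0\qquad\Longrightarrow\qquad x_{n+1}=x_n+\frac{(d_n)_+}{\beta}\,a,\quad\frac{(d_n)_+}{\beta}\le\frac\beta2 .
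\end{equation}

\begin{proof}[Proof of Theorem \ref{two}]
On $H=X$ define
\[A_1(x)=\big(\delta\psi(x)+\delta^4G(x)\big)\chi(x)\big(\ip{a}{x}-3\big)a,\qquad A_2(x)=\delta^3G(x)\chi(x)Jx .\]
Each operator is a monotone affine map multiplied by a positive function, so it is pseudomonotone. Both are bounded by $O(\delta^2)$ and have Lipschitz constants $O(\delta)\le\frac12$. Their zero sets are $\{x:\ip{a}{x}=3\}$ and $D=\R e_0$, so $F=\{\xd\}$. A point $x\in D$ belongs to $EP(f_1,D)$ only if $\ip{A_1(x)}{e_0}=0$, that is, only if $x=\xd$. Thus B2 holds.

We have $x_n-z_n^i=\rho A_i(y_n^i)$ and $\|A_i(y_n^i)-A_i(x_n)\|\le\frac12\|A_i(x_n)\|$. Hence $\|w_n\|=O(\delta^2)\le\delta$. Also, if one of the norms $\|A_1(x_n)\|$, $\|A_2(x_n)\|$ exceeds three times the other, then Step 2 selects the index of the larger one.

On $[0,a]$ we have $\|A_1(x)\|\ge2\delta^2$ and $\|A_2(x)\|\le\delta^3$. So the first operator is selected there, and $w_n$ is a negative multiple of $a$. If all iterates lie in $[0,a]$, then (\ref{fail}) holds. Otherwise, by (\ref{ray}), the first iterate outside this segment is $x_k=sa$ with $1<s<1+2\delta$.

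It remains to check condition (ii) of Lemma \ref{trap}. Let $n\ge k$, $x_n\in U$ and $\|x_n-a\|\ge2\delta$. Then $\psi(x_n)=0$ by (\ref{psi}), so
\[\|A_1(x_n)\|\le5\delta^4G(x_n),\qquad\|A_2(x_n)\|\ge\tfrac14\delta^3G(x_n),\]
and the second operator is selected. With $\gamma=\rho\delta^3G(x_n)$ we have $y_n^2=x_n-\gamma Jx_n$, $\chi(y_n^2)=1$, and
\[w_n=\rho\delta^3G(y_n^2)\,\big(Jx_n-\gamma J^2x_n\big).\]
Since $0<G(y_n^2)\le G(x_n)+\gamma\|Jx_n\|\le2G(x_n)$, condition (ii) holds. Lemma \ref{trap} gives (\ref{fail}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{proj}]
Let $H=X\times\R$, identify $X$ with $X\times\{0\}$, and put $S(x,\sigma)=(x,0)$. Then $D=X$, and B1 holds because $\dist(v,D)=\|v-Sv\|$. For $0\le\varepsilon\le\delta^2$ define
\[g_\varepsilon(x)=\delta\psi(x)+\varepsilon^2G(x),\qquad
A^\varepsilon(x,\sigma)=g_\varepsilon(x)\,\chi(x,\sigma)\,\big(\varepsilon Jx-\sigma a,\ \ip{a}{x}-3\big),\]
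where $\chi$ is formed with the norm of $H$. The operator $A^\varepsilon$ is bounded by $O(\delta^2)$ and has Lipschitz constant $O(\delta)\le1$. The affine map in the last factor has a skew-adjoint linear part, so $A^\varepsilon$ is pseudomonotone for $\varepsilon>0$. At a zero we then have $\varepsilon Jx=\sigma a$. Taking the inner product with $e_0$ gives $\sigma=0$, whence $Jx=0$ and $x=\xd$. Thus $F=\{\xd\}$ for $\varepsilon>0$.

If $x_n\in X$, then $w_n=S(x_n-z_n^1)\in X$. Both halfspaces then have normals in $X$, so $x_{n+1}\in X$. Hence all $x_n,w_n$ lie in $X$, and $\|w_n\|=O(\delta^2)\le\delta$. Suppose that $\|x_n\|\le1.1$, and put
\[\gamma=\rho g_\varepsilon(x_n),\qquad\gamma'=\rho g_\varepsilon(x_n-\gamma\varepsilon Jx_n).\]
Then $y_n^1=\big(x_n-\gamma\varepsilon Jx_n,\ \gamma(3-\ip{a}{x_n})\big)\in B(0,2)$, and
\begin{equation}\label{w}
w_n=\gamma'\Big(\varepsilon Jx_n-\gamma\varepsilon^2J^2x_n-\gamma\big(3-\ip{a}{x_n}\big)a\Big).
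\end{equation}

We choose $\varepsilon$ by first running the recursion with $\varepsilon=0$. As long as $x_n=s_na\in[0,a]$, formula (\ref{w}) gives $w_n=-\rho^2\delta^4(3-s_n)a$, so (\ref{ray}) applies. If the iterates never left $[0,a]$, then (\ref{cut}) and the conditions on the weights would give $\liminf d_n>0$, and so $s_n\to\infty$, which is absurd. Hence there is a first iterate outside $[0,a]$, and it has the form $x_k=sa$ with $1<s<1+2\delta$.

The finitely many points $x_1,\dots,x_k$ depend continuously on $\varepsilon$ at $\varepsilon=0$. Indeed, $w_n$ and $d_n$ are continuous functions of $(\varepsilon,x_n)$, and under each rule $x_1=-\frac12(1-\alpha_0)w_0\ne0$. For $1\le n<k$ and $\varepsilon=0$, a large multiple of $a$ satisfies the inequalities defining $C_n$ and $Q_n$ strictly. At data admitting such a point, the least-norm solution of two linear inequalities is continuous in the data. To see this, move the solution of each of two nearby systems slightly towards the strictly feasible point. It becomes feasible for the other system, so the two minimal norms are close, and strong convexity of $\|\cdot\|^2$ shows that the two solutions are close.

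We can therefore fix $0<\varepsilon\le\delta^2$ such that $\|x_k\|>1$ and $\|x_k-a\|<2\delta$. Put $A=A^\varepsilon$. Let $n\ge k$, $x_n\in U$ and $\|x_n-a\|\ge2\delta$. By (\ref{psi}), $\gamma=\rho\varepsilon^2G(x_n)$, and $0<\gamma'\le2\gamma$ because $g_\varepsilon$ is positive and $1$-Lipschitz. By (\ref{w}), $w_n=\beta_n(Jx_n+b_n)$ with
\[0<\beta_n=\gamma'\varepsilon\le2\varepsilon^3G(x_n),\qquad\|b_n\|\le1.1\,\gamma\varepsilon+4.1\,\gamma/\varepsilon\le6\varepsilon G(x_n).\]
Both bounds are at most $\delta G(x_n)$, and Lemma \ref{trap} gives (\ref{fail}).
\end{proof}

Repeating an operator does not change the iterates, so Theorem \ref{two} extends to every $N\ge2$. Together with Corollary \ref{VI}, this settles the question raised in the Introduction.

\begin{corollary}
In $\ell^2$, the statement of \cite[Corollary 2]{HMA} is true for $N=1$ and false for every $N\ge2$.
\end{corollary}

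\begin{remark}
The operator $A_1$ of Theorem \ref{two} also shows that Corollary \ref{VI} cannot be obtained from demiclosedness. We have $\psi(\xi(n))=0$ for large $n$ and $G(\xi(n))\le e^{-n}$. Hence $A_1(\xi(n))\to0$, while $\xi(n)\rightharpoonup e_0/\sqrt2$ and $A_1(e_0/\sqrt2)\ne0$. So $I-T_1$ is not demiclosed at zero, and the three hypotheses quoted from \cite{Hieu,Vuong,RT} all fail. Nevertheless, by Corollary \ref{VI}, scheme (\ref{scheme}) applied to $A_1$ alone, or to $A_2$ alone, converges strongly from every starting point.
\end{remark}

\section*{Concluding remarks}
We have examined the three hybrid extragradient methods of \cite{HMA} with weak continuity replaced by continuity in norm. The outcome is as follows:
\begin{itemize}
\item for one equilibrium problem, and more generally under B1 and B2, they converge strongly to the nearest solution;
\item for two equilibrium problems they can fail, even if B2 holds;
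\item for one equilibrium problem and one nonexpansive mapping they can fail, even if the mapping is a linear projection and B1 holds.
\end{itemize}
Our counterexamples use one particular starting point. We do not know whether failure can occur on a nonempty open set of starting points.

\end{document}
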